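# An area law for single-hop wireless networks with pure path loss and arbitrary codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of links that a wireless network can support is usually computed by treating interference as Gaussian noise. Interference alignment shows that this assumption can be badly pessimistic. This paper removes the assumption for planar networks whose amplitude gains are the real numbers $(\text{distance})^{-\alpha/2}$, with $\alpha>2$. Nodes have one antenna and know all gains, and the codes are arbitrary. There is no fading, propagation phase, relaying, feedback, or joint processing across nodes.

First, we consider any placement of links of length at least $r$ in a square of side $D$. With unit noise and total power $P_{tot}$, the sum rate is at most $C_\alpha\big[(D/r)^2+\sqrt{P_{tot}/r^\alpha}\big]$, however many links there are. An infinite network with finite power per unit area therefore carries at most $C_\alpha/r^2$ bits per channel use per unit area, whatever its power and density.

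Second, for the triangular grid of Grover, Woyach and Sahai with these gains, we determine the maximum density of links at every rate, to within a factor depending only on $\alpha$. Spatial reuse with interference treated as noise attains it, using a constant multiple of the power that an isolated link needs.

## I. Introduction

Much of wireless network design rests on a simple picture: a link occupies a patch of ground whose size is set by its length. Gupta and Kumar [2] turned this picture into bounds on network throughput, under models in which a reception fails when the interference is too strong. Grover, Woyach and Sahai [1] used a related picture to explain why short-range links should spend power on decoding. When all transmitters raise their power, the interference rises too, so the density of links saturates. Coding then becomes the way to pack more links into the same area.

The calculation in [1] assumes that aggregate interference acts as Gaussian noise, and it explicitly sets interference alignment aside. Does the density still saturate without these restrictions? There is reason for doubt. A $K$-user interference channel has $K/2$ degrees of freedom, both for time-varying gains [3] and for almost all constant real gains [4]. With time-varying phase fading, alignment makes the sum rate of a dense network grow at least linearly in the number of links [5]. In those settings a link does not occupy any fixed area.

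Existing converses do not settle the question. Xie and Kumar [6] allow arbitrary relaying, but they need a minimum separation between nodes, and their bounds grow with the transmit power. Lozano, Heath and Andrews [7] and Villacrés and Koch [8] obtain power-independent bounds from imperfect channel knowledge. Baccelli, El Gamal and Tse [9] find the capacity region under Gaussian point-to-point codebooks, and they point out that lattice codes can escape their converse.

This paper proves the area law for arbitrary codes and perfectly known gains, when the gains are given by path loss alone. The main difficulty is that a small region may contain arbitrarily many receivers. An argument that loses a constant per receiver is therefore useless. One could let the receivers cooperate and bound their rates together, but at high power they could then separate the interferers.

Our approach is to extract from the distant interference a single noise that is common to all receivers in the region. A distant transmitter sounds almost the same at each of them. The small differences are revealed to a genie, but only after they have been covered by interference from still farther away. Repeating this down to the thermal noise costs a bounded amount of information *per region*.

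Several ingredients are borrowed. The freedom to couple the receivers' noises is Sato's [10]. The entropy inequalities are versions of those of Kaimanovich–Vershik and Ruzsa (see [11]). Sumset inequalities were applied to interference channels in [12], [13], and [13] uses self-similar inputs like the sums in Section III-B. The expansion of the gains follows the multipole method [14]; a related use of the low dimension of far fields appears in [15].

Section II gives the model and the results. Section III collects three tools, and Section IV constructs the common noise. Section V proves the theorems.

## II. A collection of links with arbitrary codes

### A. Model, definitions and problem formulation

Transmitters lie at points $x_j$ of the plane. Over $n$ real channel uses, a receiver at $y$ observes
$$Y(y)=\sum_j h(y,x_j)X_j+Z(y),$$
where $Z(y)$ is white Gaussian noise of unit variance. Fix $\alpha>2$ and $r>0$. We assume that
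$$h(y,x)=|y-x|^{-\alpha/2}\qquad\text{whenever }|y-x|\ge r/2. \tag{1}$$
At shorter distances the gains are arbitrary. When $r$ is at least two wavelengths, (1) is the path-loss law of [1], normalized and read as a real amplitude. A complex channel use with these real gains counts as two real uses.

A *link* $f$ consists of a message $W_f$, one transmitter, and one receiver $y_f$ at distance $\ell_f$ from that transmitter. Messages are independent. A node may serve many links, so broadcast and multiple-access traffic are included.

The input $X_j\in\mathbb R^n$ is any function of the messages originating at $j$ and of common randomness $\Omega$, which is independent of the messages and noises. It satisfies $\mathbb E\|X_j\|^2\le nP_j$. Put $P_{tot}=\sum_jP_j$ and
$$I_f=\tfrac1n I(W_f;Y(y_f)\mid\Omega).$$
Logarithms are to base 2. A link of rate $R$ and average bit-error probability $P_e$ satisfies $R(1-h_b(P_e))\le I_f$, where $h_b$ is the binary entropy function. Throughout, $C$ denotes constants depending only on $\alpha$.

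### B. An upper bound on the traffic per unit area

**Theorem 1.** *Consider a finite network as above, contained in a square of side $D$, whose links all have length at least $r$. For every blocklength and every choice of codes,*
$$\sum_f\frac{\ell_f}{r}\,I_f\le C\left[\Big(\frac Dr\Big)^2+\sqrt{\frac{P_{tot}}{r^\alpha}}\right]. \tag{2}$$

Since $\ell_f\ge r$, the same bound holds for the sum rate. If the power per unit area is bounded, the second term grows only like the perimeter of the square. Removing the transmitters outside a square cannot decrease any $I_f$ inside it. Letting $D\to\infty$ thus shows that an infinite network carries at most $C/r^2$ bits per channel use per unit area.

### C. Maximum attainable density

Following [1], place the transmitters on an infinite triangular grid of spacing $d$, so that their density is $2/(\sqrt3d^2)$. Each has average power $P$ and one receiver at distance $r$. Let $\rho^*(R,P)$ be the supremum of the densities at which all links can communicate at rate $R>0$ with arbitrarily small bit-error probability. Define
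$$\phi(R)=\begin{cases}1/R,&R\le1,\\ 2^{-4R/\alpha},&R>1.\end{cases}$$

**Theorem 2.** *Under (1), $\rho^*(R,P)\le C\phi(R)/r^2$ for every $P$. If $P\ge C(2^{2R}-1)r^\alpha$, then time-sharing between subgrids, with interference treated as noise, gives $\rho^*(R,P)\ge\phi(R)/(Cr^2)$.*

An isolated link already needs power $(2^{2R}-1)r^\alpha$. Beyond a constant multiple of this power, extra power and arbitrary codes together gain only a constant factor in density.

## III. Hearing one signal through another

### A. Rules for audibility

A *labelled vector* is a random vector together with side information, called its label. For example, the vector may be the signal of a randomly chosen transmitter, labelled by that choice. Independence and copying refer to the vector and its label together. A sum carries the labels of all its terms.

For independent labelled vectors, the *audibility* of $U$ in $S$ is
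$$A(U|S)=\tfrac1n I(U;U+S\mid\text{labels}).$$
Vectors take values in $\mathbb R^n$ or in a countable product of copies of $\mathbb R^n$. All series below converge coordinatewise in mean square. We say that $S$ is *noisy* if it has a white Gaussian summand of positive variance that is independent of the remaining summand and of the label.

**Lemma 1.** *The following hold, with all vectors independent unless stated otherwise.*

1. *$A(U|S+S')\le A(U|S)$.*
2. *$A(U_1|S)\le A(\sum_iU_i|S)\le\sum_iA(U_i|S)$.*
3. *Even if the $U_i$ are mutually dependent and share a label,*
$$A\Big(\sum_iU_i\Big|\sum_iS_i\Big)\le A\big((U_i)_i\big|(S_i)_i\big)\le\sum_iA(U_i|S_i).$$
4. *$A(U|S)\le A(S'|S)+A(U|S+S')$.*
5. *$A(\pm U|S)\le A(S'|S)+A(U|S')$.*
6. *If $U_0,\dots,U_k$ are identically distributed, then*
$$A(U_0|U_1+\dots+U_k+S)\le\tfrac1kA(U_1+\dots+U_k|S).$$

*Proof.* Rule 1 is data processing. The chain rule gives, for finite or countable sums,
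$$A\Big(\sum_iU_i\Big|S\Big)=\sum_iA\Big(U_i\Big|S+\sum_{j>i}U_j\Big).$$
With a suitable ordering and grouping of terms, this identity and Rule 1 give Rules 2, 4 and 6. Rule 3 is data processing followed by the usual bound for parallel channels with independent noises.

Rules 4 and 1 give Rule 5 with the plus sign. For the minus sign, write $S-U=(S+S')-(U+S')$. Given the labels,
$$
\begin{aligned}
I(U;S-U)&\le I(U;U+S')+I(U;S+S'\mid U+S')\\
&\le I(U;U+S')+I(U,S';S+S').
\end{aligned}
$$
The last term equals $I(S';S+S')$. ∎

### B. Self-similar noise

The next lemma replaces the maximum-entropy bound, which would introduce a dependence on power. For a labelled $U\in\mathbb R^n$ of finite second moment, define its *cloud*
$$\mathcal C(U)=\sum_{j\ge0}2^{-j}U^{(j)},$$
where the $U^{(j)}$ are independent copies of $U$.

**Lemma 2.** *(a) If $U$ is a sum of $k$ independent copies of $V$, and $Z$ is white Gaussian of any positive variance, then $A(V|\mathcal C(U)+Z)\le1/k$.*

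*(b) If $S$ is noisy, then for every $U$ and all integers $s,k\ge1$,*
$$A(\pm2^sU|S)\le s+A(\mathcal C(U)|S), \tag{3}$$
$$A(\pm U|S)\le\tfrac1k+k\,A(\mathcal C(U)|S). \tag{4}$$

*Proof.* For an integer $s$, let $nH_s$ be the differential entropy of $2^s\mathcal C(U)+Z$ given the labels. It is finite. Since $2Z$ is distributed as $Z$ plus independent noise, replacing $Z$ by $2Z$ cannot decrease this entropy. Scaling then gives
$$H_s\le H_{s-1}+1.$$

The cloud is distributed as the independent sum $U+\frac12\mathcal C(U)$. Hence
$$A(U|\tfrac12\mathcal C(U)+Z)=H_0-H_{-1}\le1,$$
and Rule 6 gives (a). Similarly, by Rule 2,
$$A(2^sU|\mathcal C(U)+Z)\le H_s-H_0\le s.$$

Now apply Rule 5 with $S'=\mathcal C(U)+Z$, and let the variance of $Z$ tend to zero. Because $S$ is noisy, $A(Z|S)\to0$, and (3) follows. For (4), take $S'$ to be $Z$ plus $k$ independent clouds, and use (a) and Rule 2. ∎

### C. Path loss as a sum of on–off patterns

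Write $a=\alpha/2>1$.

**Lemma 3.** *There are a countable set $E$, integer sizes $|e|\ge1$, and subsets $\Gamma_e,\Lambda_e$ of the unit disc with the following properties. At most $Cm^6$ elements have size at most $m$. If $\Delta=|p-p'|\ge40\varrho$, then for all $u,v$ in the unit disc,*
$$|(p+\varrho u)-(p'+\varrho v)|^{-a}=g-\sum_{e\in E}\theta_e\,\mathbf 1[u\in\Gamma_e]\,\mathbf 1[v\in\Lambda_e], \tag{5}$$
*where $g$ and $\theta_e$ do not depend on $u,v$, and*
$$|g\Delta^a-1|\le C\varrho/\Delta,\qquad 0\le\theta_e\le C(\varrho/\Delta)\Delta^{-a}2^{-|e|}.$$

*Proof.* Put $\epsilon=\varrho/\Delta$, $\omega=(p-p')/\Delta$ and $z=\epsilon(u-v)$. The left side of (5) is $\Delta^{-a}$ times
$$(1+2\omega_1z_1+2\omega_2z_2+z_1^2+z_2^2)^{-a/2}.$$
This function is analytic and bounded by $2^{a/2}$ on the complex polydisc $|u_i|,|v_i|\le1/(20\epsilon)$. By Cauchy's estimate, the coefficient of a monomial $u^\mu v^\nu$ of total degree $m\ge1$ has magnitude at most $2^{a/2}(20\epsilon)^m\le C\epsilon2^{-m}$.

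Expand the positive and negative parts of $u^\mu$ in binary, writing $1=0.111\ldots$. This expresses $u^\mu$ as a sum of indicators with coefficients $\pm2^{-b}$, $b\ge1$. Do the same for $v^\nu$, with digits $b'$. Give each product of indicators the size $|\mu|+|\nu|+b+b'$. The required bounds on the number and magnitude of the terms follow.

It remains to fix the signs. In each term with a positive coefficient, substitute
$$\mathbf 1_\Gamma(u)\mathbf 1_\Lambda(v)=1-\mathbf 1_{\Gamma^c}(u)-\mathbf 1_\Gamma(u)\mathbf 1_{\Lambda^c}(v),$$
and collect the constants in $g$. Include in $E$ all three patterns of every term, with coefficient zero when unused. The sets then do not depend on $p,p',\varrho$. ∎

We add an element $0$ of size $0$, with $\Gamma_0=\Lambda_0$ the whole disc. The elements of $E\cup\{0\}$ are called *antennas*. They will index the observations of a fictitious receiver.

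## IV. Extracting a common noise from distant interference

### A. Cells and levels

In this section the inputs are independent and have mean zero. The transmitters lie in a square whose side $D$ is a power of two, and
$$P_{tot}\le D^4. \tag{6}$$
The square is divided into unit *cells*. Each cell $c$ has a finite set $\mathcal Y_c$ of receivers within distance $\varrho$ of its center, where $\varrho\ge3$ depends only on $\alpha$. Gains follow the power law at distances of at least $\varrho$. Let $\Xi_c$ be the sum of the inputs in $c$.

Every object below is constructed separately for each $c$. We write $\bar A$ for audibility averaged over all $D^2$ cells $c$, including the empty ones. Set
$$\delta=\frac{\min(1,a-1)}{16a},\qquad \beta=\frac{\delta}{2a},\qquad \eta=\frac{\beta\delta}2.$$
For each integer *level* $l\ge l_0$, put
$$k_l=\lceil2^{\beta l}\rceil,\qquad w_l=2^{-\eta l},\qquad D_l=2^{\lceil(1+2\delta)l/a\rceil}.$$
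Here $l_0$ is a sufficiently large constant depending on $\alpha$. The constants $C$ in this section do not depend on $l_0$.

Let $Q_l(c)$ be the dyadic square of side $\min(D_l,D)$ containing $c$. Draw $k_l$ cells independently and uniformly from $Q_l(c)$, and add independent copies of their signals. The *ideal noise* $N_l$ is the cloud of $2^{-l}$ times this sum, labelled by all the cells drawn. Its law depends on $c$ only through $Q_l(c)$.

### B. What ideal noise conceals

A *bank of depth $m$* has one slot at antenna $e$ for each level $j\ge\max(m,|e|)$. By Lemma 3,
$$\sum_{\text{slots}}w_j\le Cm^6w_m. \tag{7}$$
The *ideal bank* $G(m)=(G_e)_e$ fills the slots with independent vectors $N_j+Z_j$, where $Z_j$ is white Gaussian of variance $w_j/2$. It adds the contents of the slots at each antenna.

A *cell vector* has the form $U=(t_e\Xi_{c',e})_e$, where $\Xi_{c',e}$ is the sum of some subset of the inputs in cell $c'$. Its label $c'$ is either $c$ itself, or has a law at most twice the uniform law on $Q_l(c)$, for a fixed $l\le m$. The coefficients and subsets may depend on $c$ and $c'$.

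**Lemma 4.** *Let $U$ be a cell vector.*

*(a) If $0\le t_e\le\tau2^{-|e|}$ for all $e$, where $\tau\le2^{-m}$, then $\bar A(U|G(m))\le C\tau^\beta$.*

*(b) Suppose $0\le t_0\le1$ and $-2^{-|e|}\le t_e\le0$ for $e\ne0$. If $U'$ is a sum of $k\le2^{\beta m/2}$ independent copies of $U$, then $\bar A(U'|G(m))\le Cm^7$.*

*Proof.* Consider one antenna, and let $0\le t\le\tau'\le2^{-\max(m,|e|)}$. Expand $t$ in binary and assign its $j$-th digit to the slot of level $j$. Rules 3 and 2 give
$$\bar A(t\Xi_{c',e}|G_e)\le\sum_{j:\,2^{-j}\le\tau'}\bar A(2^{-j}\Xi_{c'}|N_j+Z_j).$$
The passage from $\Xi_{c',e}$ to $\Xi_{c'}$ uses the independence of the inputs within a cell.

When $c$ is uniform and $Q_j(c)$ is given, the law of $c'$ is at most twice the uniform law on $Q_j(c)$. Lemma 2(a) therefore bounds the $j$-th term by $2/k_j$, so
$$\bar A(t\Xi_{c',e}|G_e)\le C(\tau')^\beta. \tag{8}$$
Summing over antennas by Rule 3 proves (a).

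For (b), let $V=\pm U'_e$, with the sign that makes its coefficients nonnegative. By (8) and Rule 2, whenever $s\ge0$ and $s+|e|\ge m$,
$$\bar A(\mathcal C(2^{-s}V)|G_e)\le Ck\,2^{-\beta(s+|e|)}.$$
If $|e|<m$, take $s=m$ and use (3) to get $\bar A(U'_e|G_e)\le m+C$. There are at most $Cm^6$ such antennas.

If $|e|\ge m$, take $s=0$, so that the last display is at most $C2^{-\beta|e|/2}$. Applying (4) with $\lceil2^{\beta|e|/4}\rceil$ copies gives $\bar A(U'_e|G_e)\le C2^{-\beta|e|/4}$. These terms have bounded sum, and Rule 3 finishes the proof. ∎

### C. Noise blocks built from actual interferers

A *block* is a noisy labelled vector $M\in\mathbb R^n$ whose label includes a finite random list $\pi$ of cells, called its *picks*. It has a variance parameter $v$ and must have the following property.

> For each $y\in\mathcal Y_c$, one can generate a vector $\Psi_y$ from the label and fresh randomness so that, given $\pi$, the sum $M+\Psi_y$ is distributed as $T(y)$. Here $T(y)$ is white Gaussian noise of variance $v$, plus an independent copy of the signal that each pick delivers at $y$.

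Thus $M$ is a part of the interference common to all the receivers.

How can several blocks be combined? Attach independent blocks to antennas, and let $M_e^{\Sigma}$ be the sum of those at antenna $e$. Suppose that we see $F_e+M_e^\Sigma$ for every $e$, where $F$ is independent of the blocks, and that we see the blocks' labels. For any receiver $y$ and any pattern $\chi_e\in\{0,1\}$, we can generate
$$\sum_e\chi_eF_e+\sum_{\text{all blocks}}T(y), \tag{9}$$
where, given the picks, the terms $T(y)$ are independent of each other and of $F$. To do so, add the observations with $\chi_e=1$, and add $\Psi_y$ for each block at those antennas. For every other block, add a fresh copy of its $T(y)$. This step is the reason that Lemma 3 uses on–off patterns.

We now define a block $M_l$ with $v\le w_l$, by downward recursion on $l$. Let $Z$ be fresh white Gaussian noise of variance $w_l/2$. If $D_l\ge D$, set $M_l=Z$, with no picks. Otherwise put
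$$m=\lceil(1+\delta)l\rceil,\quad m'=\lceil20/\beta\rceil\,l,\quad J=\lceil2^{3\delta l}\rceil,\quad k=\lceil2^{4\delta l}\rceil.$$
Call a cell of $Q_l(c)$ *far* if its center is at least $2^{(m+1)/a}$ from that of $c$, and *near* otherwise. The fraction of near cells is at most
$$C2^{-2\delta l/a}\le\tfrac12. \tag{10}$$

For a far cell $c'$, apply Lemma 3 to the centers of $c$ and $c'$. Let $\Xi_{c',e}$ be the sum of the inputs selected by $\Lambda_e$, and define
$$V_{c'}=\big(g\,\Xi_{c'},\ (-\theta_e\Xi_{c',e})_{e\in E}\big).$$
The signal delivered by $c'$ at $y$ is the sum of the coordinates of $V_{c'}$ selected by the sets $\Gamma_e$. This pattern depends on $y$ but not on $c'$. Lemma 3 also gives
$$C^{-1}2^{-(1+2\delta)l}\le g\le2^{-m},\qquad 0\le\theta_e\le Cg\,2^{-l/a}2^{-|e|}. \tag{11}$$

Pick $Jk$ far cells independently and uniformly, in $J$ groups of $k$, and take independent copies of their vectors $V_{c'}$. Let $S_i$ be the sum over group $i$. Take one bank of depth $m$ and $J$ banks of depth $m'$, and fill each slot of level $j$ with an independent copy of $M_j$. These blocks are the *children*. Since $\eta m'\ge10\delta l$, (7) gives
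$$\sum_{\text{children}}w_j\le Cl^6\big(2^{-\eta(1+\delta)l}+2^{-7\delta l}\big)\le w_l/2. \tag{12}$$

Let $B=(B_e)_e$ be the sum of $S_1,\dots,S_J$ and all the filled banks. Define
$$M_l=Z+B_0.$$
Its label consists of the new picks, the children's labels, and the vectors $B_e$ for $e\ne0$. Its list $\pi$ contains the new picks and those of the children.

Procedure (9), with $F=\sum_iS_i$ and the pattern of $y$, adds to $B_0$ a vector generated from this label. Hence $M_l$ is a block. By (12), its variance parameter is at most $w_l$.

### D. The blocks conceal the ideal noise

**Lemma 5.** *For every $l\ge l_0$, $\bar A(N_l|M_l)\le w_l$.*

*Proof.* If $D_l\ge D$, then (6) bounds the average power of a cell by $D_l^2$. The Gaussian capacity bound gives
$$\bar A(N_l|M_l)\le C4^{-l}k_lD_l^2/w_l\le w_l,$$
because $-2+\beta+2(1+2\delta)/a+2\eta\le-32\delta+5\delta<0$.

For the remaining levels we use downward induction, and we begin with a substitution inequality. Let $B$ be a vector $S$ plus some banks filled with blocks, and let $B^{\rm id}$ be $S$ plus the corresponding ideal banks. Then
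$$\bar A(U|B)\le\bar A(U|B^{\rm id})+\sum_{\text{slots}}\bar A(N_j|M_j). \tag{13}$$
Indeed, apply Rule 4 with $S'$ consisting of an independent $N_j$ in every slot. Rules 1 and 3 bound $A(S'|B)$ by the sum over slots. Rule 1 then discards all of each block except its Gaussian summand.

The coordinates $B_e$ in the label of $M_l$ are independent of $N_l$, so they can be treated as further outputs. Thus
$$A(N_l|M_l)\le A((N_l,0)|B),$$
where $(N_l,0)$ is supported on antenna $0$. By (12), (13) and the induction hypothesis, it suffices to prove that
$$\bar A((N_l,0)|B^{\rm id})\le w_l/2,\qquad B^{\rm id}=G(m)+\sum_{i=1}^J\big(S_i+G^{(i)}(m')\big). \tag{14}$$

For each $j\ge l$, the vector $(N_l,0)$ contains $k_l$ independent terms $(2^{-j}\Xi_{c'},0)$, with $c'$ uniform in $Q_l(c)$. Rule 2 lets us bound them separately.

*1) Terms with $j\ge m$.* By Lemma 4(a), each contributes at most $C2^{-\beta j}$.

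*2) Terms with $j<m$, when $c'$ is near.* Condition on $c'$ and apply (3) with $s=m-j$ and $S=G_0(m)$. Averaging and using (8) and (10), the contribution is at most
$$Cl\,2^{-2\delta l/a}+C2^{-\beta m}.$$

*3) Terms with $j<m$, when $c'$ is far.* Put $q=\lfloor2^{-j}/g\rfloor$. By (11), $q\le J$. Write
$$(2^{-j}\Xi_{c'},0)=qV_{c'}+\big((2^{-j}-qg)\Xi_{c'},\ (q\theta_e\Xi_{c',e})_{e\in E}\big).$$
By (11) and $\delta\le1/(16a)$, the coefficient of the remainder at antenna $e$ lies in $[0,2^{-m-|e|}]$.

Using Rule 3, assign the remainder to $G(m)$, and each of the $q$ summands $V_{c'}$ to a different $S_i+G^{(i)}(m')$. The remainder contributes at most $C2^{-\beta m}$ by Lemma 4(a). For $c'$ uniform among the far cells, Rule 6 and Lemma 4(b) give
$$\bar A(V_{c'}|S_1+G(m'))\le\tfrac1k\bar A(S_1|G(m'))\le Cl^7/k.$$
Lemma 4(b) applies because $\beta m'/2\ge10l$. The $q$ summands together contribute at most $CJl^7/k\le Cl^72^{-\delta l}$.

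Adding the three cases bounds the audibility in (14) by
$$Ck_l\,l\big(2^{-\beta(1+\delta)l}+l\,2^{-2\delta l/a}+l^72^{-\delta l}\big)\le Cl^82^{-\beta\delta l}=Cl^8w_l^2.$$
This is at most $w_l/2$ for $l\ge l_0$. ∎

### E. Returning to the actual network

Fill one bank of depth $l_0$ with independent blocks, and call the resulting vector $B^*$. By (7), its slots have total weight at most $1$. Lemma 5 and (13) give
$$\bar A(U|B^*)\le\bar A(U|G(l_0))+1. \tag{15}$$

The construction used independent copies of the picked signals. These can be identified with actual interferers provided that no cell is picked twice.

To bound the probability of a repetition, note that the total Gaussian variance in $B^*$ and all its descendants is at most $1$. Each block of level $l$ contributes $w_l/2$, so there are at most $2/w_l$ such blocks. Hence at most $C2^{8\delta l}$ picks are made at levels up to $l$. A pick at level $l$ is uniform on at least $D_l^2/2$ cells. A repetition therefore has probability at most
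$$\sum_{l\ge l_0}C2^{16\delta l}2^{-2l/a}\le\tfrac12.$$

Call the list of picks *good* if it has no repetition. No pick equals $c$. For a good list, the actual observation at $y\in\mathcal Y_c$ is distributed as the sum of three independent terms:

- the signal delivered by cell $c$;
- the sum of $T(y)$ over the blocks of $B^*$;
- the signals of the unused cells, together with the unused thermal noise.

Removing the third term can only help the receiver.

## V. Proofs of the theorems

### A. Proof of Theorem 1

The right side of (2) is concave in $P_{tot}$, so we may condition on $\Omega$. The inputs are then independent, and we may subtract their means.

Consider the links with length in $[\ell,2\ell)$, where $\ell\ge r$. Let $\Delta_0$ be a large constant. Multiply lengths by $\Delta_0/\ell$ and inputs by $(\Delta_0/\ell)^a$, which leaves the received signals unchanged. Enclose the rescaled network in a square of unit cells whose side $D'$ is a power of two large enough for (6). Since $\ell\le\sqrt2D$ for a nonempty class, we can arrange that
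$$(D')^2\le C\big[(D/\ell)^2+\sqrt{P_{tot}/\ell^\alpha}\big]. \tag{16}$$

Sort these links by the offset from the transmitter's cell to the receiver's cell. There are at most $C$ offsets; fix one. Let $\mathcal F_c$ be the links of this offset that originate in $c$, and let $\mathcal Y_c$ be their receivers. Section IV applies with $\varrho=2\Delta_0+1$.

The set $\mathcal Y_c$ lies in one cell, whose center is at least $\Delta_0-2$ from that of $c$. For large $\Delta_0$, (1) holds between these two cells. Lemma 3, now with radius $1$, gives a cell vector
$$U=\big(g\,\Xi_c,\ (-\theta_e\Xi_{c,e})_{e\in E}\big),\qquad 0<g\le1,\quad 0\le\theta_e\le2^{-|e|}.$$
The signal from $c$ at each $y\in\mathcal Y_c$ is an on–off sum of the coordinates of $U$.

Consider a fictitious receiver that sees $O=U+B^*$ and the labels. Fix a good list of picks. By (9) and Section IV-E, this receiver can simulate each actual receiver in $\mathcal Y_c$, with the correct joint law with the messages of $c$. Since the messages are independent, given this list we have
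$$n\sum_{f\in\mathcal F_c}I_f\le\sum_{f\in\mathcal F_c}I(W_f;O\mid\text{labels})\le I(U;O\mid\text{labels}).$$
Good lists have probability at least $1/2$, so $\sum_{f\in\mathcal F_c}I_f\le2A(U|B^*)$. Averaging over $c$, and using (15) and Lemma 4(b) with $k=1$, gives
$$\frac1{(D')^2}\sum_c\sum_{f\in\mathcal F_c}I_f\le2(Cl_0^7+1).$$

After summing over offsets, the links in this length class have total information at most a constant times the right side of (16). Finally take $\ell=2^ir$ for $i\ge0$. Then
$$\sum_f\frac{\ell_f}rI_f\le C\sum_{i\ge0}2^i\left[4^{-i}\Big(\frac Dr\Big)^2+2^{-i\alpha/2}\sqrt{\frac{P_{tot}}{r^\alpha}}\right].$$
The series converges because $\alpha>2$. ∎

### B. Proof of Theorem 2

*Upper bound.* Suppose density $\rho$ is attainable. Applying Theorem 1 to growing squares gives $\rho r^2R\le C$. This settles $R\le1$. It also settles the case $R>1$, $d<r$, since then $\rho r^2\ge1$ and both $R$ and $\rho r^2$ are bounded.

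Now let $d\ge r$. Keep only the links in a square of side $D\ge d$, condition on $\Omega$, and center the inputs. Rescale so that $d$ becomes $2$, and choose $D'$ as in (16) with $d$ in place of $\ell$. Each cell contains at most one transmitter, whose receiver is within distance $3$ of the cell's center. Section IV applies with $\varrho=3$.

The rescaled direct gain can be written as $2^st$, where
$$s=\lceil a\log(d/r)\rceil+l_0,\qquad 0<t\le2^{-l_0}.$$
Let $S$ be the actual noise and interference for the link $f$ in cell $c$. By (3), followed by (9) with only antenna $0$ selected and Section IV-E,
$$I_f\le s+A(\mathcal C(t\Xi_c)|S)\le s+2A\big((\mathcal C(t\Xi_c),0)\big|B^*\big).$$
By (15), Rule 2 and Lemma 4(a), the last term has bounded average over cells. If the square contains $K$ links, then $\sum_fI_f\le Ks+C(D')^2$.

Average over $\Omega$, divide by $K$, and let $D\to\infty$. The power term in (16) disappears in the limit, leaving
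$$R\le a\log(d/r)+C.$$
Hence $\rho r^2\le C2^{-4R/\alpha}$.

*Lower bound.* Put $R'=\max(R,1)$ and $b=\max(1,\lfloor R^{-1/2}\rfloor)$. Let the $b^2$ subgrids of spacing $d'=bd$ take turns. Active transmitters use independent random Gaussian codebooks of power $P'=2\cdot2^{2R'}r^\alpha$.

If $d'\ge2r$, the interference power at an active receiver is at most $CP'(d')^{-\alpha}$. Take $d'=C'r2^{2R'/\alpha}$, with $C'$ a sufficiently large constant. The signal to interference and noise ratio is then at least $2^{2R'}$, so each link attains rate $R'/b^2\ge R$.

The density is $2b^2/(\sqrt3(d')^2)\ge\phi(R)/(Cr^2)$. The average power is $P'/b^2\le C(2^{2R}-1)r^\alpha$. ∎

## VI. Discussions and conclusions

For gains given by path loss alone, the density ceiling observed in [1] does not depend on the Gaussian model of interference. Up to a constant factor, it holds for every code. Theorem 1 places no limit on decoding complexity, so the ceiling applies however the total power is divided between transmission and decoding.

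The constants produced by the proof are very large. The results determine the order of the attainable density, and they do not exclude constant-factor gains of practical value. Some dependence on power must remain for finite networks, since even a single link has unbounded rate. We have not tried to optimize the square-root term in (2).

The proof uses two features of the model in an essential way. Inputs of different transmitters must be independent, which excludes relaying and distributed beamforming. Distant gains must be positive and vary smoothly, which excludes small-scale fading and propagation phases. Time-varying phases are known to change the behavior of dense networks [5]. Whether the area law survives fixed line-of-sight phases is left open.

## References

[1] P. Grover, K. A. Woyach and A. Sahai, "Towards a communication-theoretic understanding of system-level power consumption," arXiv:1010.4855.

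[2] P. Gupta and P. R. Kumar, "The capacity of wireless networks," *IEEE Trans. Inf. Theory*, 2000.

[3] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

[4] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, 2014.

[5] U. Niesen, "Interference alignment in dense wireless networks," arXiv:0912.0868.

[6] L.-L. Xie and P. R. Kumar, "A network information theory for wireless communication: Scaling laws and optimal operation," *IEEE Trans. Inf. Theory*, 2004.

[7] A. Lozano, R. W. Heath Jr. and J. G. Andrews, "Fundamental limits of cooperation," arXiv:1204.0011.

[8] G. Villacrés and T. Koch, "Wireless networks of bounded capacity," arXiv:1507.00131.

[9] F. Baccelli, A. El Gamal and D. Tse, "Interference networks with point-to-point codes," arXiv:1102.2868.

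[10] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, 1978.

[11] I. Kontoyiannis and M. Madiman, "Sumset and inverse sumset inequalities for differential entropy and mutual information," *IEEE Trans. Inf. Theory*, 2014.

[12] R. Etkin and E. Ordentlich, "On the degrees-of-freedom of the K-user Gaussian interference channel," arXiv:0901.1695.

[13] Y. Wu, S. Shamai and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, 2015.

[14] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Comput. Phys.*, 1987.

[15] M. Franceschetti, M. D. Migliore and P. Minero, "The capacity of wireless networks: Information-theoretic and physical limits," *IEEE Trans. Inf. Theory*, 2009.
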